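# Maximum-entropy remote sampling requires nearly complete enumeration unless SETH fails

Claude

*Autonomous unpublished manuscript*

## Abstract

In maximum-entropy remote sampling, one selects $s$ out of $n$ jointly Gaussian random variables so as to learn as much as possible about a set of unobservable targets. Anstreicher, Fampa, Lee and Williams proved that the problem is NP-hard. We determine its exponential complexity under the Strong Exponential Time Hypothesis (SETH): for no $\varepsilon>0$ can it be solved in time $\binom ns^{1-\varepsilon}$ times a polynomial in the input length. For $s=\lfloor n/2\rfloor$, this excludes time $2^{(1-\varepsilon)n}$. The result holds with a single target, for every efficiently computable cardinality $s(n)$ that grows in steps of $0$ or $1$ and satisfies $\min\{s,n-s\}\ge(\log n)^{\omega(1)}$. It holds even for distinguishing optimal value at least $n$ from optimal value at most $e^{-n}$. When $s/n$ is bounded away from $0$ and $1$, exact solution and approximation within any fixed power of $n$ remain this hard for polynomially conditioned covariance matrices.

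## 1. Introduction

Let $N$ and $T$ be disjoint finite sets, with $|N|=n$, that index jointly Gaussian random variables with positive-definite covariance matrix $C$. The elements of $N$ are *sites*, which can be observed. The elements of $T$ are *targets*, which cannot. The covariance matrix of the sites, conditioned on the targets, is

$$C_T[N,N]:=C[N,N]-C[N,T]\,C[T,T]^{-1}C[T,N].$$

Observing $S\subset N$ lowers the entropy of the targets by one half of

$$I(S):=\operatorname{ldet}C[S,S]-\operatorname{ldet}C_T[S,S],$$

where $\operatorname{ldet}:=\ln\det$. The Maximum-Entropy Remote-Sampling Problem is

$$\text{MERSP}:\qquad z(C,s):=\max_{S\subset N,\ |S|=s} I(S).$$

Anstreicher, Fampa, Lee and Williams [1, Corollary 2.2] proved that the MERSP is NP-hard. Their reduction uses $n$ targets and starts from maximum-entropy sampling, whose hardness is due to Ko, Lee and Queyranne [13]. They also gave a spectral bound and a concave relaxation for use in branch-and-bound. Ponte, Fampa and Lee [17] have recently strengthened that relaxation.

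Complete enumeration solves the MERSP with $\binom ns$ evaluations of $I(\cdot)$. NP-hardness leaves open whether better bounds, or some other method, could reduce the work to a smaller power of $\binom ns$. We show that this is impossible unless SETH fails. The conclusion holds with one target, for any regularly growing $s(n)$ that is farther than polylogarithmically from $0$ and $n$. It also holds for approximation within exponentially large factors.

With one target, the MERSP is best-subset least-squares regression, and the closest earlier results concern that problem. Natarajan [15] proved it NP-hard. Gupte and Vaikuntanathan [8] excluded running times of the form $n^{(1-\varepsilon)s}$, assuming either the weighted clique conjecture or a hypothesis on the closest vector problem. Their lower bounds from SETH measure the error in non-Euclidean $\ell_p$ norms, and so do not apply to Gaussian entropy. Our theorem obtains the Euclidean case from SETH. It also gives the exact exponent when $s$ is proportional to $n$, where $n^s$ is the wrong scale. It does not cover fixed $s$. Foster, Karloff and Thaler [7] and Lin, Mirrokni and Woodruff [14] proved conditional lower bounds against polynomial-time algorithms that may select extra variables. Those results are not comparable with ours, in which the cardinality is exact.

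In Section 2, we state the theorem and derive it from a reduction that occupies the next three sections. In Section 3, we divide the sites into blocks so that a choice of $S$ carries almost $\log\binom ns$ bits of a truth assignment. This kind of encoding comes from Pătraşcu and Williams [16] and Cygan et al. [5]. In Section 4, we record the status of all clauses in one number, whose possible values are few enough to try in turn. Packing Boolean products into integers and enumerating the outcomes is an idea of Williams [18] and Chen [4]. In Section 5, we make each block act as a multiplier in a linear network that computes this number. The multiplier uses the relation between the roots and coefficients of a polynomial, as do the subset-sum reductions of Khachiyan [12] and Guruswami and Vardy [9]. What is new is the use of such a network to test all the clauses with one target and almost no additional sites. In Section 6, we give consequences for approximation and for branch-and-bound.

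**Notation.** We write $\log$ for $\log_2$, and $[p]$ for $\{1,\dots,p\}$. The spectral condition number of $C$ is $\operatorname{cond}(C)$. The binary encoding length of a rational matrix $C$ is $\langle C\rangle$. An $h$-CNF formula has nonempty clauses of at most $h$ literals.

## 2. Complexity

SETH [10, 11] asserts that for every $\eta>0$ there is an $h$ such that no deterministic algorithm decides satisfiability of $h$-CNF formulas on $m$ variables in time $O(2^{(1-\eta)m})$.

Call an integer function $s(n)$, with $0\le s(n)\le n$, *admissible* if

1. it is computable in time polynomial in $n$;
2. $s(n+1)-s(n)\in\{0,1\}$ for all $n$;
3. for every fixed $p$, we have $\min\{s(n),n-s(n)\}\ge(\log n)^p$ for all large $n$.

Examples are $\lfloor\rho n\rfloor$, $\lfloor n^\rho\rfloor$ and $n-\lfloor n^\rho\rfloor$, for rational $0<\rho<1$. An admissible function is *balanced* if $s(n)/n$ is eventually bounded away from $0$ and $1$.

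Throughout, $R=R(n)$ is a positive integer that is bounded by a polynomial in $n$ and computable in time polynomial in $n$. We consider the following promise problem.

> $\mathrm{GAP}(s,R)$: Given a rational positive-definite $C$ with $n$ sites and one target, decide whether $z(C,s(n))\ge R$ or $z(C,s(n))\le e^{-R}$.

**Theorem 2.1.** *Assume SETH. Let $s$ be admissible, and let $\varepsilon>0$. Then no deterministic algorithm solves $\mathrm{GAP}(s,R)$ in time*

$$\binom{n}{s(n)}^{1-\varepsilon}\langle C\rangle^{O(1)}.\tag{1}$$

*If $s$ is balanced, then there is a constant $\gamma$, depending on $s$ and $\varepsilon$, for which this remains true when $\operatorname{cond}(C)$ and all numerators and denominators in $C$ are at most $(2^Rn)^\gamma$ in absolute value.*

Enumeration attains (1) with $\varepsilon=0$, so the exponent is best possible. The proof uses the sparsification lemma in the following form.

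**Lemma 2.2** (see [11, 2]). *For every $h$ and $\delta>0$, there are a constant $\Delta_0$ and a deterministic algorithm with the following property. In time $2^{\delta m}m^{O(1)}$, it writes an $h$-CNF formula on $m$ variables as a disjunction of at most $2^{\delta m}$ $h$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta_0$ clauses.*

Our main work is the following reduction, which needs no complexity assumption.

**Proposition 2.3.** *Fix an admissible $s$, the function $R$, integers $h\ge2$ and $\Delta_0\ge1$, and a rational $\delta\in(0,1)$. Let $\Phi$ be an $h$-CNF formula on $m$ variables, with $m$ sufficiently large, in which every variable occurs in at most $\Delta_0$ clauses. In deterministic time $2^{o(m)}$, one can compute an integer $n$ and a list of instances of $\mathrm{GAP}(s,R)$ with $n$ sites, all satisfying the promise, such that*

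1. *$\Phi$ is satisfiable if and only if some listed instance has $z\ge R$;*
2. *$\log\binom n{s(n)}\le(1+2\delta+o(1))m$;*
3. *if $s$ is balanced, the condition numbers, numerators and denominators are at most $(2^Rn)^{O(1)}$ in absolute value.*

**Proof of Theorem 2.1.** We may assume that $\varepsilon<1$. Let $h\ge2$ be given by SETH for $\eta=\varepsilon/3$, and fix a positive rational $\delta\le\varepsilon/6$. Given an $h$-CNF formula, apply Lemma 2.2, and then apply Proposition 2.3 to each resulting formula. Run an algorithm with running time (1) on all the instances obtained.

Every instance has length $2^{o(m)}$, and

$$\delta+(1-\varepsilon)(1+2\delta)\le1-\varepsilon/2.$$

We have therefore decided satisfiability in time $2^{(1-\varepsilon/2+o(1))m}$, a contradiction. The second assertion follows from part 3 of the proposition. ∎

In Sections 3–5, the data of Proposition 2.3 are fixed, and implied constants may depend on $s,R,h,\Delta_0$ and $\delta$.

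## 3. Blocks of sites

In this section, we choose $n$ and represent truth assignments by sets of sites. Let $\Lambda(n):=\log\binom n{s(n)}$, and let $n$ be least with $\Lambda(n)\ge(1+2\delta)m$. From now on, we write $s=s(n)$, $\Lambda=\Lambda(n)$ and $\bar s:=\min\{s,n-s\}$.

Passing from $n-1$ to $n$ multiplies the binomial coefficient by $n/s$ or by $n/(n-s)$. Hence $\Lambda\le(1+2\delta)m+\log n$. Since $\Lambda\ge\bar s$, admissibility gives

$$\log n=m^{o(1)}.\tag{2}$$

This proves part 2 of Proposition 2.3. It also shows that any quantity of order $2^{(\log n)^{O(1)}}$ is $2^{o(m)}$.

We use $k$ disjoint *blocks* of $B$ sites each, and we intend $S$ to omit exactly $u$ sites of every block. A block stores $q$ *cells*, in *slots* $1,\dots,q$. A cell takes values in the set $\Sigma$ of $u_0$-subsets of $[B_0]$, and it can hold $\ell:=\lfloor\log|\Sigma|\rfloor$ bits. The parameters depend on $q^*:=\lfloor\log(n/\bar s)\rfloor$, as follows.

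* **Case 1:** $q^*\ge3/\delta$ and $s\le n/2$. Take $q=q^*$, $B=2^q$, $u=B-1$, $k=\bar s$ and $(B_0,u_0)=(2,1)$.
* **Case 2:** $q^*\ge3/\delta$ and $s>n/2$. Take the same values, except that $u=1$.
* **Case 3:** $q^*<3/\delta$. Take $q=1$, let $B$ be a large constant, and set
$$u=\lfloor(1-s/n)B\rfloor,\qquad k=\left\lfloor\min\left\{\frac s{B-u},\frac{n-s}u\right\}\right\rfloor,\qquad(B_0,u_0)=(B,u).$$

In every case $\binom Bu=|\Sigma|^q$. We fix a bijection between the $u$-subsets of a block and $\Sigma^q$, using the identity in Case 3. The numbers $B_0$, $|\Sigma|$ and $\ell$ are bounded by constants, and $q\le\log n$.

**Lemma 3.1.** *If the constant $B$ of Case 3 is large enough, then in all cases $1\le u\le B-1$, and*

$$k(B-u)\le s,\qquad ku\le n-s,\qquad kq\ell\ge\frac{\Lambda}{1+\delta}-O(1).\tag{3}$$

**Proof.** In Cases 1 and 2, the first two inequalities follow from $\bar s\,2^q\le n$. For the third, $\ell=1$ and

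$$\Lambda\le\bar s\log(en/\bar s)\le k(q+3)\le(1+\delta)kq.$$

In Case 3, the ratio $\rho:=s/n$ lies in $[\rho_0,1-\rho_0]$, where $\rho_0:=2^{-3/\delta-1}$. So $1\le u\le B-1$ for large $B$, and the first two inequalities hold by the definition of $k$. From $u\le(1-\rho)B$ and $B-u\le\rho B+1$, we obtain

$$k\ge\frac n{B+1/\rho_0}-1.$$

Let $\mathcal H$ be the binary entropy function. As $B\to\infty$, we have $\ell/B\to\mathcal H(\rho)$ uniformly on $[\rho_0,1-\rho_0]$, and $\mathcal H(\rho)\ge\mathcal H(\rho_0)>0$. For large $B$, therefore, $\ell/(B+1/\rho_0)\ge\mathcal H(\rho)/(1+\delta)$. The result follows from $\Lambda\le n\mathcal H(\rho)$. ∎

By (3), there are $n-kB\ge s-k(B-u)\ge0$ sites outside the blocks. We designate $s-k(B-u)$ of them as *compulsory*.

Next, divide the variables of $\Phi$ into $\lceil m/\ell\rceil$ groups of at most $\ell$. Represent each group by one cell, through a fixed surjection $\Sigma\to\{0,1\}^\ell$. Every clause becomes a constraint on at most $h$ cells. If a constraint involves only one cell, adjoin the next cell in cyclic order, with no restriction on its value. Each constraint now has between $2$ and $h$ cells, and each cell lies in at most $\Delta:=2\ell\Delta_0$ constraints.

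Greedy coloring assigns the cells to $L:=h\Delta$ *layers*, so that the cells of any one constraint lie in different layers. Pack the cells of each layer into blocks, $q$ at a time. This requires at most $\lceil m/\ell\rceil/q+L$ blocks. That number is at most $k$ for large $m$, by (2), (3) and $\Lambda\ge(1+2\delta)m$.

Fill all unused slots and blocks with unconstrained cells, and place the unused blocks in layer 1. Number the blocks $1,\dots,k$ so that their layers $\nu(j)$ are nondecreasing.

An *assignment* $v$ gives a value $v_{j,r}\in\Sigma$ to slot $r$ of each block $j$. Equivalently, it gives a $u$-subset $Z_j$ of each block. The formula $\Phi$ is satisfiable if and only if some assignment satisfies all the constraints.

## 4. A generating polynomial

In this section, we attach to each assignment a polynomial that reveals whether the assignment violates a constraint. We then replace the polynomial by a number.

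List the cells of each constraint by increasing layer. The *type* of a constraint consists of the layers and slots of its cells, together with its set of permitted value tuples. There are $O(q^h)$ types. A constraint shares a block with fewer than $hq\Delta$ others. By greedy coloring, we can therefore give the constraints *labels* $\kappa$, from a set of size $O(q^{h+1})$, such that

> constraints with the same label have the same type and have no block in common.

Form a directed multigraph on the blocks. A constraint with label $\kappa$, whose cells lie in blocks $j_1<\dots<j_p$, contributes the arcs $j_1\to j_2\to\dots\to j_p$, each with label $\kappa$. Arcs lead to strictly higher layers, so a directed path has at most $L$ blocks. In-degrees and out-degrees are at most $q\Delta$, and no arc enters block 1.

Introduce an indeterminate $\psi_\kappa$ for each label, and an indeterminate $\theta_{\nu,r,i}$ for each $(\nu,r,i)\in[L]\times[q]\times[B_0]$. Let $V=O(q^{h+1})$ be the total number of indeterminates. For $\sigma\in\Sigma$ and an assignment $v$, define

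$$\mu_{\nu,r,\sigma}:=\prod_{i\in\sigma}\theta_{\nu,r,i},\qquad \xi_j:=\sum_{r=1}^q\mu_{\nu(j),r,v_{j,r}},$$

$$F_v:=\sum_{P}\ \prod_{\text{blocks }j\text{ of }P}\xi_j\prod_{\text{arcs }a\text{ of }P}\psi_{\kappa(a)}.\tag{4}$$

Here $P$ ranges over all directed paths, including single blocks, and $\kappa(a)$ is the label of $a$. Note that $\xi_j$ depends only on $\nu(j)$ and $Z_j$.

Suppose that the constraints with label $\kappa$ have $p$ cells, in layers $\nu_1,\dots,\nu_p$ and slots $r_1,\dots,r_p$. For every tuple $(\sigma_1,\dots,\sigma_p)$ that they do not permit, we call

$$\psi_\kappa^{\,p-1}\prod_{i=1}^p\mu_{\nu_i,r_i,\sigma_i}\tag{5}$$

a *forbidden monomial*.

**Lemma 4.1.** *An assignment $v$ satisfies all the constraints if and only if no forbidden monomial occurs in $F_v$.*

**Proof.** The expansion of (4) has no cancellation. If $v$ violates a constraint, then the path of that constraint contributes a forbidden monomial.

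Conversely, suppose that a path $P$ contributes (5). Then $P$ has $p-1\ge1$ arcs, all with label $\kappa$. Constraints with this label have no block in common, so $P$ lies within the path of one of them. Having $p-1$ arcs, it is the whole of that path.

Each term contributed by $P$ selects one slot from each block of $P$. Different pairs $(\nu,r)$ use different indeterminates. Hence the selected slots are $r_1,\dots,r_p$, and their values are $\sigma_1,\dots,\sigma_p$. The constraint is therefore violated. ∎

The degree of $F_v$ is at most $d:=L(u_0+1)$, which is bounded by a constant. Counting paths and choices of slots shows that its coefficients sum to at most $U:=kL(q^2\Delta)^L$.

Let $\mathcal P$ be the set of polynomials of degree at most $d$ in our indeterminates, with coefficients in $\{0,\dots,U\}$. Then $F_v\in\mathcal P$, and by (2),

$$|\mathcal P|\le(U+1)^{(V+1)^d}=2^{(\log n)^{O(1)}}=2^{o(m)}.\tag{6}$$

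We now choose numerical values for the indeterminates. Number them $1,\dots,V$, let $D:=dV^d+1$, and give the $i$th one the *weight* $w_i:=\sum_{t=0}^d i^tD^t$. The weight $w(\mu)$ of a monomial $\mu$ is the sum of the weights of its factors.

If $\deg\mu\le d$, then the base-$D$ digits of $w(\mu)$ are the power sums, of orders $0,\dots,d$, of the indices of the factors. These determine $\mu$, by Newton's identities. Thus the monomials of degree at most $d$ have distinct weights, all less than $W:=D^{d+1}$.

Let $M$ be the least power of $4$ that exceeds $\max\{U,n,3^R\}$, and set

$$g:=6BW,\qquad G:=M^g,\qquad E:=W+2g+4.$$

Substitute $M^{w}$ for each $\theta$ of weight $w$, and $M^{w-E}$ for each $\psi$ of weight $w$. We write $\hat f$ for the resulting value of a polynomial $f$.

**Lemma 4.2.** *If $f,f'\in\mathcal P$ are distinct, then $|\hat f-\hat f'|\ge M^{-dE}$.*

**Proof.** A monomial $\mu$ with $p\le d$ factors of the form $\psi_\kappa$ has the value $M^{w(\mu)-pE}$. Since $0\le w(\mu)<E$, the exponent determines $w(\mu)$, and hence $\mu$. Since $U<M$, the number $M^{dE}\hat f$ is an integer from whose base-$M$ digits the coefficients of $f$ can be read. ∎

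We record two estimates. The first uses $q<M$, and the second uses $q\Delta\le U<M$. For every block $j$,

$$0<\hat\xi_j\le M^{W+1}\le G,\qquad \sum_{a\text{ entering }j}\hat\psi_{\kappa(a)}\le\omega:=M^{-2g-3}.\tag{7}$$

## 5. The covariance matrix

In this section, we construct for each $f\in\mathcal P$ an instance that tests whether $F_v=f$ for some $v$. We first show that a block can multiply an input by $\hat\xi_j$, where the multiplier is selected by the positions of the zeros of a vector. For a fixed block $j$, let $\xi(Z)$ denote the value of $\hat\xi_j$ when $Z_j=Z$.

**Lemma 5.1.** *For each block, one can compute in time polynomial in $n$ a rational matrix $K$ and rational row vectors $\alpha,\beta$, acting on $\mathbb R^B$ and depending only on the layer, with the following properties.*

1. *The matrix $K$ has at most $B$ rows. These rows, $\alpha$ and $\beta$ all have $1$-norm at most $G$.*
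2. *For each $u$-subset $Z$, some $x$ vanishing on $Z$ satisfies $Kx=0$, $\alpha x=1$, $\beta x=\xi(Z)$ and $\|x\|_\infty\le G$.*
3. *If $x$ has more than $u$ zeros, then $|\alpha x|\le G\|Kx\|_\infty$.*
4. *If the zeros of $x$ form a $u$-subset $Z$, then $|\beta x-\xi(Z)\,\alpha x|\le G\|Kx\|_\infty$.*

**Proof.** In Case 1, we have $u=B-1$. Take $K=0$, $\alpha=(1,\dots,1)$ and $\beta_i=\xi([B]\setminus\{i\})$. Property 1 follows from $BM^{W+1}\le G$. Unit vectors give property 2, and properties 3 and 4 are immediate.

In Cases 2 and 3, there are distinct positive integers $a_1,\dots,a_B\le\bar a:=M^{W+1}$ such that

$$\xi(Z)=\prod_{i\in Z}a_i\qquad\text{whenever }|Z|=u.$$

In Case 2, take $a_i=\xi(\{i\})$. In Case 3, take $a_i=\hat\theta_{\nu(j),1,i}$. In both cases they are distinct by Lemma 4.2.

For $x\in\mathbb R^B$, let $p(X)=\sum_{t<B}p_tX^t$ be the polynomial with $p(-a_i)=x_i$ for all $i$. Define

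$$Kx:=(p_{u+1},\dots,p_{B-1})^{\mathsf T},\qquad\alpha x:=p_u,\qquad\beta x:=p_0,$$

with $K=0$ if $u=B-1$. The nodes $-a_i$ are distinct integers. So every Lagrange basis polynomial, on any subset of the nodes, has coefficients at most $(2\bar a)^B$ in absolute value. Also

$$B^2(2\bar a^2)^B\le M^{2+3B+2BW}\le G.$$

This gives property 1. For property 2, take the values of $\pi_Z(X):=\prod_{i\in Z}(X+a_i)$ at the nodes.

Now let $p^-(X):=\sum_{t\le u}p_tX^t$. Whenever $x_i=0$, we have

$$|p^-(-a_i)|\le B\bar a^B\|Kx\|_\infty.$$

If $x$ has more than $u$ zeros, interpolate $p^-$ at $u+1$ of the corresponding nodes. Every coefficient of $p^-$ is then at most $B^2(2\bar a^2)^B\|Kx\|_\infty$ in absolute value, which gives property 3.

If the zeros form a $u$-subset $Z$, then $p^--p_u\pi_Z$ has degree less than $u$, and it agrees with $p^-$ at the $u$ nodes of $Z$. Its coefficients obey the same bound. Its constant coefficient is $\beta x-\xi(Z)\alpha x$, which gives property 4.

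Finally, $B$, $W$ and $\log M$ are polynomially bounded in $n$, so the computation takes polynomial time. ∎

Let $K_j,\alpha_j,\beta_j$ be the data for block $j$. For $x\in\mathbb R^N$, let $x^j$ be its restriction to that block. Define $c\in\mathbb Q^N$ by $c^{\mathsf T}x:=\alpha_1x^1$. Fix $f\in\mathcal P$, and consider the homogeneous equations

$$K_jx^j=0,\qquad j\in[k],\tag{8}$$

$$\alpha_jx^j-\sum_{a:\,i\to j}\hat\psi_{\kappa(a)}\,\beta_ix^i-c^{\mathsf T}x=0,\qquad j\in[k],\tag{9}$$

$$\sum_{j=1}^k\beta_jx^j-\hat f\,c^{\mathsf T}x=0,\tag{10}$$

$$x_p-c^{\mathsf T}x=0,\qquad p\text{ compulsory}.\tag{11}$$

We write them as $Ax=0$. Let $\tau:=M^{-dE-g-3}$.

**Lemma 5.2.**

1. *If $F_v=f$ for some assignment $v$, then some $x$ with at most $s$ nonzeros satisfies $c^{\mathsf T}x=1$, $Ax=0$ and $\|x\|_\infty\le2G$.*
2. *If some $x$ with at most $s$ nonzeros satisfies $c^{\mathsf T}x=1$, $\|Ax\|_\infty\le\tau$ and $\|x\|_\infty\le M^2G$, then $F_v=f$ for some assignment $v$.*

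**Proof.** For any assignment $v$, define recursively

$$y_j:=1+\sum_{a:\,i\to j}\hat\psi_{\kappa(a)}\,\hat\xi_i\,y_i.\tag{12}$$

By induction, $\hat\xi_jy_j$ is the value of the part of (4) that comes from paths ending at $j$. Therefore

$$\sum_{j=1}^k\hat\xi_jy_j=\hat F_v.\tag{13}$$

Moreover, $y_1=1$. By (7) and $\omega G\le1/4$, we have $1\le y_j\le2$ for all $j$.

For part 1, let $x^j$ be $y_j$ times the vector that Lemma 5.1(2) provides for $Z_j$. Put $1$ on the compulsory sites and $0$ on the remaining sites. Then $c^{\mathsf T}x=y_1=1$, and (8)–(11) follow from (12) and (13). The vector has at most $s$ nonzeros, and $\|x\|_\infty\le2G$.

For part 2, equation (9) holds to within $\tau$, and $|\beta_ix^i|\le M^2G^2$. Hence, for every $j$,

$$\alpha_jx^j\ge1-\omega M^2G^2-\tau=1-\frac1M-\tau\ge\frac12>G\tau.$$

By (8) and Lemma 5.1(3), every block has at least $B-u$ nonzeros. By (11), every compulsory coordinate is nonzero. These account for all $s$ permitted nonzeros. So the zeros in each block $j$ form a $u$-subset $Z_j$, and these sets define an assignment $v$.

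Define $y$ by (12) for this assignment, and let

$$\zeta:=\max_j|\beta_jx^j-\hat\xi_jy_j|.$$

Comparing (9) with (12) gives $|\alpha_jx^j-y_j|\le\tau+\omega\zeta$. Lemma 5.1(4) and (7) then give

$$\zeta\le G\tau+G(\tau+\omega\zeta)\le2G\tau+\zeta/4,$$

so $\zeta\le3G\tau$. Finally, by (10) and (13),

$$|\hat F_v-\hat f|\le k\zeta+\tau\le4nG\tau<M^{-dE}.$$

Lemma 4.2 implies that $F_v=f$. ∎

We can now define the instance. Let $\Gamma:=M^2G/\tau$, and let

$$Q:=M^{-2g-3}\left(I_n+\Gamma^2A^{\mathsf T}A\right),\qquad C_f:=\begin{pmatrix}Q+cc^{\mathsf T}&c\\c^{\mathsf T}&1\end{pmatrix},\tag{14}$$

where the last index is the target. The conditional covariance matrix of the sites is $Q$. Since $Q$ is positive definite, so is $C_f$.

**Lemma 5.3.** *If $F_v=f$ for some assignment $v$, then $z(C_f,s)\ge\ln M$. Otherwise, $z(C_f,s)\le1/M$.*

**Proof.** The matrix determinant lemma and the Cauchy–Schwarz inequality give

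$$I(S)=\ln\left(1+c_S^{\mathsf T}Q[S,S]^{-1}c_S\right)=\ln\left(1+\frac1{\varphi(S)}\right),\tag{15}$$

where

$$\varphi(S):=\min\{x^{\mathsf T}Qx:\ c^{\mathsf T}x=1,\ \operatorname{supp}x\subset S\},$$

and $\varphi(S)=\infty$ if $c_S=0$.

If $F_v=f$, take $x$ from Lemma 5.2(1), and take an $s$-set $S$ containing its support. Then

$$\varphi(S)\le M^{-2g-3}\cdot4nG^2=4n/M^3\le1/M.$$

Otherwise, by Lemma 5.2(2), every $x$ with $c^{\mathsf T}x=1$ and at most $s$ nonzeros has $\|x\|_\infty>M^2G$ or $\Gamma\|Ax\|_\infty>M^2G$. For every $s$-set $S$, it follows that

$$\varphi(S)\ge M^{-2g-3}\cdot M^4G^2=M.$$

Both conclusions now follow from (15). ∎

**Proof of Proposition 2.3.** List $C_f$ for every $f\in\mathcal P$ that contains no forbidden monomial. Since $M>3^R$, Lemma 5.3 shows that each instance satisfies the promise. Lemmas 4.1 and 5.3, with the fact that every $F_v$ lies in $\mathcal P$, give part 1. Part 2 was proved in Section 3.

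The numbers $g$, $E$ and $\log M$ are polynomially bounded in $n$, so each instance is computed in time polynomial in $n$. By (2) and (6), the total time is $2^{o(m)}$.

Suppose that $s$ is balanced. Then $q,B,V,W,g$ and $E$ are bounded by constants, and $M\le(2^Rn)^{O(1)}$. The entries of $A$ and $c$ are at most $M^{O(1)}$ in absolute value. They have a common denominator of size $M^{O(1)}$, namely a power of $M$ times at most $L$ Vandermonde determinants. Since $A$ has $O(n)$ rows, the entries of $C_f$ satisfy bounds of the same form. Finally,

$$C_f=J\begin{pmatrix}Q&0\\0&1\end{pmatrix}J^{\mathsf T},\qquad J:=\begin{pmatrix}I_n&c\\0&1\end{pmatrix}.$$

Here $Q\succeq M^{-2g-3}I_n$ and $\|J^{-1}\|_2\le1+\|c\|_2$. Hence $\operatorname{cond}(C_f)\le M^{O(1)}$, which proves part 3. ∎

## 6. Approximation and branch-and-bound

In this section, $s$ is admissible and $\varepsilon>0$ is fixed. We begin with heuristics that have a performance guarantee.

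**Corollary 6.1.** *Assume SETH. No deterministic algorithm with running time (1) can always return an $s$-set $S$ with $I(S)\ge2^{-R}z(C,s)$. The same holds for the guarantee $I(S)\ge z(C,s)-(R-1)$. Both statements hold with one target and, for balanced $s$, under the size and conditioning restrictions of Theorem 2.1.*

**Proof.** If $z\ge R$, then either guarantee gives $I(S)\ge2^{-R}$. If $z\le e^{-R}$, then $I(S)\le e^{-R}\le\frac34\,2^{-R}$. Evaluating $I(S)$ to $O(R)$ binary places therefore solves $\mathrm{GAP}(s,R)$. ∎

Taking $R=n$ excludes approximation within a factor of $2^n$. For balanced $s$, taking $R$ to be an integer multiple of $\lceil\log n\rceil$ excludes any fixed polynomial factor, on polynomially conditioned matrices with entries of $O(\log n)$ bits.

The corollary also applies to Euclidean best-subset regression. Since $M$ is a square, $C_f$ is the Gram matrix of the columns of the rational matrix

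$$\begin{pmatrix}M^{-g-3/2}I_n&0\\M^{-g-3/2}\,\Gamma A&0\\c^{\mathsf T}&1\end{pmatrix}.$$

The squared residual of the last column, regressed on the columns in $S$, is $e^{-I(S)}$.

Some growth of the condition number is necessary. The following observation is a version of the analysis of the oblivious selection rule by Das and Kempe [6].

**Proposition 6.2.** *Suppose that $|T|=1$, and let $S_0$ consist of $s$ sites with the greatest values of $|C[j,T]|$. Then $I(S_0)\ge z(C,s)/\operatorname{cond}(C)$.*

**Proof.** Let $Q=C_T[N,N]$ and $c=C[N,T]/\sqrt{C[T,T]}$, so that (15) holds. The matrix $Q^{-1}$ is a principal submatrix of $C^{-1}$, so $\operatorname{cond}(Q)\le\chi:=\operatorname{cond}(C)$. For any $s$-set $S$,

$$c_S^{\mathsf T}Q[S,S]^{-1}c_S\le\frac{\|c_{S_0}\|_2^2}{\lambda_{\min}(Q)}\le\chi\,c_{S_0}^{\mathsf T}Q[S_0,S_0]^{-1}c_{S_0}.$$

Now use $\ln(1+\chi t)\le\chi\ln(1+t)$ for $t\ge0$. ∎

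Thus the factor $2^R$ in Corollary 6.1 requires condition numbers greater than $2^R$. For balanced $s$ and $R\ge\log n$, our bound $(2^Rn)^\gamma$ is optimal apart from the constant in the exponent. We make no claim about exact optimization when the condition number is bounded by a constant.

Finally, we turn to branch-and-bound. Under SETH, Theorem 2.1 shows that any deterministic exact scheme that spends polynomial time per subproblem must generate more than $\binom ns^{1-\varepsilon}$ subproblems on infinitely many instances. Under a stronger hypothesis, this is so even with ideal choices of branching variables and bound parameters. The nondeterministic SETH (NSETH) of Carmosino et al. [3] asserts that for every $\eta>0$ there is an $h$ such that unsatisfiability of $h$-CNF formulas cannot be verified in nondeterministic time $O(2^{(1-\eta)m})$.

A *bounding rule* is a polynomial-time algorithm that takes an instance, sets of sites fixed into and out of $S$, and a parameter string of polynomial length. It returns a valid rational upper bound for that subproblem. The bounds of [1, 17] are of this kind when their parameters and dual solutions have polynomially many bits and their values are rounded upward.

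A branching tree *proves* $z<R$ if every leaf either is infeasible or receives a bound less than $R$ for some parameter string.

**Corollary 6.3.** *Assume NSETH, and fix a bounding rule. For infinitely many $n$, there is a one-target instance with $z\le e^{-R}$ for which every branching tree that proves $z<R$ has more than $\binom n{s(n)}^{1-\varepsilon}$ nodes.*

**Proof.** We may assume that $\varepsilon<1$. Suppose that the statement is false. Given an $h$-CNF formula with sufficiently many variables, generate the instances used in the proof of Theorem 2.1. The formula is unsatisfiable if and only if all of them have $z<R$, and in that case all of them have $z\le e^{-R}$.

For each instance, guess a tree with at most $\binom ns^{1-\varepsilon}$ nodes, together with the parameters at its leaves, and check it. This verifies unsatisfiability in nondeterministic time $2^{(1-\varepsilon/2+o(1))m}$ for every $h$, contrary to NSETH. ∎
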